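\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Lemma}[Definition]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Definition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bp}{\mathrm{bp}}
\newcommand{\la}{\mathrm{la}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{How Much Side Information Makes Inverse Problems Solvable on Digital Hardware?}
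\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
No single Turing machine solves basis pursuit or the square-root lasso on all inputs of size $m\times N$. We determine exactly how many machines are needed so that each input is solved by one of them. For strictly feasible complex basis pursuit with $N\ge 2m-1$ the number is $(2m-1)(N-m)+1$, and we give the value for both problems, over $\R$ and $\C$, in all dimensions $m<N$. At a fixed accuracy $\delta$ and for signals of at most unit energy, $\lceil\delta^{-2}\rceil$ machines suffice, which is optimal for large $N$. We also treat labelled training data as side information. For real basis pursuit, finitely many well-chosen samples always allow a neural network to be trained with a certified error bound, but the worst-case number of samples is $(N/m)^{\Theta(m)}$.
\end{abstract}

\section{Introduction}

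\IEEEPARstart{A}{problem} that no algorithm solves may become solvable once a single integer is supplied along with the input. The kernel of a real matrix cannot be computed from approximations of its entries, but it can be computed if the rank is known. A symmetric matrix can be diagonalized if the number of its distinct eigenvalues is known. For other problems no finite amount of such information is enough \cite{Ziegler}. An impossibility theorem does not distinguish between these situations. To do so, one has to measure the information that is missing.

\subsection{Deep Learning and Digital Computation}

Basis pursuit and the square-root lasso are standard methods for recovering a signal from underdetermined measurements, and neural networks are often trained to imitate them. Bastounis, Hansen and Vla\v{c}i\'c \cite{BHV} and Colbrook, Antun and Hansen \cite{CAH} proved that no algorithm reading approximations of the data can compute their minimizers to arbitrary accuracy. Boche, Fono and Kutyniok \cite{BFK} showed that no single-valued restriction of the solution maps can be approximated arbitrarily well by Banach--Mazur computable functions.

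Two possible remedies are visible in \cite{BFK}. Its discussion suggests looking for large classes of inputs on which reconstruction is computable. Moreover, its learning model provides training samples labelled with exact minimizers. These labels cannot be computed from the sampling operator, so they may carry the information that an algorithm lacks.

\subsection{Contributions}

The first remedy leads to the following question.
\begin{center}
\textit{Into how many algorithmically solvable classes must the inputs of an inverse problem be divided?}
\end{center}
We answer it exactly. For basis pursuit, the number is one more than the number of degrees of freedom of $N$ points in $\R^d$ up to rigid motions, where $d=m$ for real and $d=2m-1$ for complex data. For the square-root lasso, $N$ is replaced by $N+1$ (Theorem~\ref{thm:exact}). If only accuracy $\delta$ is required, the worst case over all dimensions is exactly $\lceil\delta^{-2}\rceil$ (Theorem~\ref{thm:delta}). Training a network for real basis pursuit from a surjective sampling operator takes exactly $m(N-m)+1$ algorithms (Theorem~\ref{thm:train}).

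The second remedy leads to a companion question.
\begin{center}
\textit{Can correctly labelled samples supply the missing information, and how many are required?}
\end{center}
For real basis pursuit they can, but the number required is exponential in $m$ (Theorem~\ref{thm:samples}).

\subsection{Related Work}

In our terminology, the non-computability theorems of \cite{BHV,CAH,BFK} say that at least two classes are needed. Their proofs break a tie between columns of the sampling operator in different ways. We use the same elementary step. The new point in our lower bound is that the ties can be restored at a smaller scale, so that the step can be repeated of the order of $mN$ times. Subsequent work has treated sharp accuracy thresholds for implicit regularization \cite{WAH}, exact real arithmetic \cite{BSS}, and quantized learning \cite{BFFK}. To our knowledge, the number of classes has not been studied for these optimization problems.

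The quantity we compute is the least discrete advice of Ziegler \cite{Ziegler}. He showed that, for $n\times n$ matrices, finding a kernel vector and diagonalizing each take $n$ classes, while finding one eigenvector takes $\lfloor\log_2n\rfloor+1$. Our adversary argument is a variant of his witnesses of discontinuity, and our stratification follows Hertling's levels of discontinuity \cite{Hertling}. Linear inequalities and choice from convex sets have been studied in the Weihrauch lattice \cite{Pauly,LRP}. The rank criterion in Lemma~\ref{lem:cont} goes back to Dantzig, Folkman and Shapiro \cite{DFS}.

Concerning training, \cite{CAH} constructs particular classes of training sets on which every algorithm fails. We allow the training set to be chosen as helpfully as possible, in the spirit of the teaching dimension \cite{GK}. Exponential sample bounds for learning networks to uniform accuracy appear in \cite{BGV}, where the learner knows the target only through the samples. Our learner also has the sampling operator to unlimited precision.

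\subsection{Impact}

The results put a size on the known barriers.
\begin{itemize}
\item The missing information is small. For complex basis pursuit with $N=2^{16}$ pixels and $m=2^{14}$ measurements, $31$ bits are necessary and sufficient, and the same bits serve for every accuracy.
\item Labelled examples are an inefficient source of this information. A training algorithm needs only $O(\log N)$ trusted bits, but one that must justify its error bound from samples needs exponentially many of them.
\end{itemize}

\subsection{Outline}

Section~\ref{sec:prelim} fixes the model of computation, and Section~\ref{sec:inv} introduces the optimization problems and the training task. Section~\ref{sec:main} states and proves the results. Section~\ref{sec:disc} discusses their scope.

\section{Preliminaries from the Theory of Computation}\label{sec:prelim}

Throughout, $\K\in\{\R,\C\}$, and $\C$ is identified with $\R^2$. We write $\|\cdot\|$ for the Euclidean norm, $\ip{u}{w}=u^Hw$, and $[n]=\{1,\dots,n\}$. The matrix $M_S$ consists of the columns of $M$ indexed by $S$.

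\subsection{Computation with Advice}

A \emph{representation} of a point $\omega$ is a computable sequence of rational points $\omega^{(l)}$ with $\|\omega^{(l)}-\omega\|\le2^{-l}$. Points that have a representation are \emph{computable}. A \emph{machine} is a Turing machine that receives a rational $\delta>0$ and may query the terms of a representation. A function $f$ is \emph{Borel--Turing computable} on $D$ if some machine returns a rational point within $\delta$ of $f(\omega)$, for every $\delta$ and every representation of every computable $\omega\in D$.

\begin{Definition}\label{def:adv}
Let $\Xi:D\rightrightarrows\K^N$. A machine is \emph{$\delta$-correct} at a computable $\omega\in D$ if, given $\delta$ and any representation of $\omega$, it halts with a rational $z$ such that $\dist(z,\Xi(\omega))\le\delta$. It is \emph{correct} at $\omega$ if this holds for all $\delta$.

We write $\adv(\Xi,D)$ for the least number of machines such that at each computable $\omega\in D$ one of them is correct. The number $\adv_\delta(\Xi,D)$ is defined in the same way with $\delta$-correctness.
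\end{Definition}

The index of a correct machine is the \emph{advice}. The other machines may err or fail to halt. Our lower bounds use only one property of machines.

\begin{Lemma}\label{lem:use}
Suppose that a machine, given $\delta$, halts on every representation of a computable point $\omega$. Then there are an output $z$ and a neighborhood $U$ of $\omega$ such that every computable point of $U$ has a representation on which the machine returns $z$.
\end{Lemma}

\begin{proof}
Run the machine on a representation with $\|\omega^{(l)}-\omega\|\le2^{-l-1}$. It reads only a finite initial segment, and this segment extends to a representation of every sufficiently close computable point.
\end{proof}

\subsection{Semialgebraic Sets}

We call a set or map \emph{definable} if it is described by a first-order formula over the ordered field $\R$ with rational coefficients. Such sets are semialgebraic, and the truth of such sentences is decidable \cite{Tarski}. Semialgebraic maps do not increase dimension, and $\dim(\overline F\setminus F)<\dim F$ for every nonempty semialgebraic $F$ \cite[Section~2.8]{BCR}.

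\begin{Lemma}\label{lem:search}
A definable function $f$ that is continuous on a definable set $D$ is Borel--Turing computable on $D$.
\end{Lemma}

\begin{proof}
Search for $l$ and a rational $z$ such that $\|f(\omega')-z\|\le\delta$ for all $\omega'\in D$ with $\|\omega'-\omega^{(l)}\|\le2^{-l}$. Each test is decidable, one succeeds by continuity, and any successful $z$ is a valid output.
\end{proof}

\begin{Lemma}\label{lem:strat}
Let $X$ be definable with $\dim X\le L$, and let $\rho$ be a definable map on $X$ with finitely many values. Then there are definable, relatively closed sets $X=X^0\supset X^1\supset\dots\supset X^{L+1}=\emptyset$ such that $\rho|_{X^i}$ is locally constant at each point of $X^i\setminus X^{i+1}$.
\end{Lemma}

\begin{proof}
Let $X^{i+1}$ be the set of points of $X^i$ at which $\rho|_{X^i}$ is not locally constant. It is definable and closed in $X^i$. It lies in the union of the sets $\overline F\setminus F$, where $F$ runs through the fibers of $\rho|_{X^i}$. Hence the dimension drops at each step.
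\end{proof}

\section{Inverse Problems}\label{sec:inv}

\subsection{Basis Pursuit and the Square-Root Lasso}

Fix $1\le m<N$ and rational $\varepsilon,\lambda>0$. An input is a pair $\omega=(A,y)\in\K^{m\times N}\times\K^m$, and $a_j$ denotes the $j$-th column of $A$. We consider
\begin{gather}
\argmin_{x\in\K^N}\|x\|_1\quad\text{subject to}\quad\|Ax-y\|\le\varepsilon,\tag{bp}\\
\argmin_{x\in\K^N}\ \lambda\|x\|_1+\|Ax-y\|.\tag{la}
\end{gather}
The domain $D_\la$ consists of all inputs. The domain $D_\bp$ consists of the strictly feasible inputs, that is, those with $\dist(y,\ran A)<\varepsilon$. For $P\in\{\bp,\la\}$ and $\omega\in D_P$, the set $\Xi_P(\omega)$ of minimizers is nonempty, compact and convex. Let $f(\omega)$ be its element of least Euclidean norm, and let $\nu(\omega)$ be the optimal value. Both maps are definable. We omit $P$ when it is clear, and we put $\lambda=1$ in formulas concerning (bp).

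The dual problems are
\begin{align*}
\text{(bp):}\quad&\max\ \re\ip uy-\varepsilon\|u\|&&\text{subject to }\|A^Hu\|_\infty\le1,\\
\text{(la):}\quad&\max\ \re\ip uy&&\text{subject to }\|A^Hu\|_\infty\le\lambda,\ \|u\|\le1.
\end{align*}
By Fenchel duality \cite[Section~31]{Rock}, on $D_P$ the maximum is attained and equals $\nu(\omega)$. A maximizer $u$ is called a \emph{certificate}. Put $\hat v=A^Hu/\lambda$. By the equality cases of H\"older's inequality, a feasible $x$ and a dual feasible $u$ are both optimal if and only if
\begin{equation}\label{eq:kkt}
x_j=\hat v_j|x_j|\ \text{ for all }j,\qquad\text{and}\qquad
\begin{cases}\|u\|\,(y-Ax)=\varepsilon u&\text{for (bp)},\\ y-Ax=\|y-Ax\|\,u&\text{for (la)}.\end{cases}
\end{equation}
For (bp), the vector $Ax$ is therefore the same for all minimizers. This includes the case $u=0$, in which $\Xi(\omega)=\{0\}$.

\subsection{Deep Learning for Inverse Problems}

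In the statements on training we take $\K=\R$, $P=\bp$ and $\varepsilon<1/4$. Let $\cA$ be the set of real $m\times N$ matrices of rank $m$. A \emph{network} is a feedforward ReLU network $\Phi:\R^m\to\R^N$ with rational parameters. Networks are definable and continuous, and they approximate every continuous map uniformly on compact sets \cite{LLPS}. A network is \emph{$\delta$-accurate} for $A\in\cA$ if
\[
\dist\big(\Phi(y),\Xi_\bp(A,y)\big)\le\delta\qquad\text{whenever }\|y\|\le1.
\]
As in \cite{BFK}, a \emph{training set} for $A$ is a finite list $\tau$ of samples $(y,x)$ with $x\in\Xi_\bp(A,y)$.

\begin{Definition}
A \emph{learner} is a machine that receives $\delta$ and a representation of $(A,\tau)$, where $A\in\cA$ and $\tau$ is a training set for $A$. It is \emph{sound} if, whenever it halts on such an input, it returns a $\delta$-accurate network for $A$. It \emph{succeeds} on a computable pair $(A,\tau)$ at accuracy $\delta$ if it halts on every representation.
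\end{Definition}

A sound learner may run forever on an uninformative training set, but it never issues a false guarantee. This requirement prevents the samples from serving as a mere code for advice.

\section{Main Results}\label{sec:main}

Put
\[
L(n,d)=\sum_{i=1}^d\max\{n-i,0\},\qquad
d=\begin{cases}m&\text{if }\K=\R,\\2m-1&\text{if }\K=\C.\end{cases}
\]

\begin{Theorem}\label{thm:exact}
For all $1\le m<N$ and all rational $\varepsilon,\lambda>0$,
\[
\adv(\Xi_\bp,D_\bp)=L(N,d)+1,\qquad\adv(\Xi_\la,D_\la)=L(N+1,d)+1.
\]
The upper bounds are attained by partitions into definable classes on each of which the minimizer $f$ is Borel--Turing computable.
\end{Theorem}

\begin{Remark}
Over $\R$ the two numbers are $mN-\binom{m+1}2+1$ and $mN-\binom m2+1$. Over $\C$, for $N\ge2m-1$, they are $(2m-1)(N-m)+1$ and $(2m-1)(N-m+1)+1$. By the last sentence of the theorem, it makes no difference whether one asks for a fixed minimizer, as in \cite{BFK}, or only for closeness to the solution set, as in \cite{BHV,CAH}.
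\end{Remark}

A fixed accuracy is meaningful only relative to the size of the signal. We therefore let $D_P^1$ be the set of inputs in $D_P$ that have a minimizer with $\|x\|\le1$.

\begin{Theorem}\label{thm:delta}
Let $P\in\{\bp,\la\}$ and let $\delta>0$ be rational. Then
\[
\adv_\delta(\Xi_P,D_P^1)\le\lceil\delta^{-2}\rceil.
\]
There is $N_0$, depending only on $\delta$, such that equality holds for all $N\ge N_0$ and $1\le m<N$.
\end{Theorem}

The remaining two results compare advice with samples in the training problem.

\begin{Theorem}\label{thm:train}
The least number of machines with the following property is $m(N-m)+1$: for every computable $A\in\cA$, one of them returns a $\delta$-accurate network for $A$, given any $\delta$ and any representation of $A$.
\end{Theorem}

\begin{Theorem}\label{thm:samples}
\begin{enumerate}[(a)]
\item There is a sound learner such that every computable $A\in\cA$ has a computable training set of at most $2^m\binom Nm$ samples on which the learner succeeds at every accuracy.
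\item Let $q\ge1$ and $b\ge2$ be integers with $m\ge4q$ and $N\ge m+5qb$. There is a rational $A\in\cA$ such that no sound learner succeeds at accuracy $1/2$ on any computable training set for $A$ with fewer than $b^q$ samples.
\end{enumerate}
\end{Theorem}

\begin{Remark}
For $m\ge4$ and $N\ge4m$, take $q=\lfloor m/4\rfloor$ and $b=\lfloor(N-m)/(5q)\rfloor$. The worst-case number of samples then lies between $(2N/(5m))^{\lfloor m/4\rfloor}$ and $(2\mathrm eN/m)^m$. It is thus $(N/m)^{\Theta(m)}$.
\end{Remark}

\subsection{Proof of the Exact Count}

\subsubsection{Architecture of the Proof}

Let $n=N$ for (bp) and $n=N+1$ for (la).
\begin{itemize}
\item A certificate turns an input into a configuration of $n$ points in a real space of dimension $d$. The minimizers correspond to the nonnegative weights on these points with a prescribed total mass and weighted sum.
\item The map $f$ is continuous as long as the affine dimensions of all subconfigurations stay fixed. Stratifying the configurations up to isometry gives the upper bound.
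\item For the lower bound we make $L(n,d)$ successive, arbitrarily small perturbations. Each of them defeats one more machine.
\end{itemize}

\subsubsection{Continuity Lemma}

We start with the closedness of the primal and dual solution maps.

\begin{Lemma}\label{lem:closed}
Let $\omega_k\to\omega$ in $D_P$, let $x_k\in\Xi(\omega_k)$, and let $u_k$ be a certificate for $\omega_k$. Then both sequences are bounded, and their cluster points are minimizers and certificates for $\omega$, respectively. In particular, $\{\omega:\dist(z,\Xi(\omega))>\delta\}$ is open in $D_P$ for all $z$ and $\delta$.
\end{Lemma}

\begin{proof}
For (la) we have $\lambda\|x_k\|_1\le\|y_k\|$ and $\|u_k\|\le1$. For (bp), strict feasibility gives $x^\circ$ and $\gamma>0$ with $\|A_kx^\circ-y_k\|\le\varepsilon-\gamma$ for large $k$. Then
\[
\|x_k\|_1=\re\ip{u_k}{y_k}-\varepsilon\|u_k\|\le\|x^\circ\|_1-\gamma\|u_k\|,
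\]
which bounds both sequences. Along a subsequence on which both converge, feasibility and the equality of the primal and dual values pass to the limit.
\end{proof}

A \emph{marked input} is a triple $(\omega,u,v)$ in which $u$ is a certificate for $\omega$, and $v\in\K^N$ satisfies $\|v\|_\infty\le1$ and $v_j=\hat v_j$ whenever $|\hat v_j|=1$. The choice $v=\hat v$ is always allowed. For $j\le N$ define
\[
p_j=v_ja_j/\lambda,\qquad t_j(x)=\lambda|x_j|,\qquad(Tt)_j=v_jt_j/\lambda\quad(t\in\R^n).
\]
For (la), put in addition $p_{N+1}=u$ and $t_{N+1}(x)=\|y-Ax\|$. Let $M$ be the real matrix with columns $(p_j,1)$, $j\in[n]$, where $\K^m$ is regarded as a real vector space.

By \eqref{eq:kkt}, every $x\in\Xi(\omega)$ satisfies $Tt(x)=x$. Moreover, $Mt(x)$ equals $(Ax,\nu)$ for (bp) and $(y,\nu)$ for (la). Hence the polytope
\[
Q=\{t\in\R^n_{\ge0}:Mt=Mt(x)\}
\]
does not depend on the choice of $x\in\Xi(\omega)$. We claim that
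\begin{equation}\label{eq:TQ}
TQ=\Xi(\omega).
\end{equation}
Only the inclusion $\subset$ remains to be shown, so let $t\in Q$. For (bp) we have $ATt=Ax$ and $\|Tt\|_1\le\sum t_j=\nu$. For (la) we have $y-ATt=t_{N+1}u$, so the objective at $Tt$ is at most $\sum t_j=\nu$. In both cases $Tt$ is a minimizer.

\begin{Lemma}\label{lem:cont}
Let marked inputs $(\omega_k,u_k,v_k)$ converge to a marked input $(\omega,u,v)$, and let $S$ be the union of the supports of the points of $Q$. If $\rank(M_k)_S\le\rank M_S$ for all large $k$, then $f(\omega_k)\to f(\omega)$.
\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:closed}, we may assume that $f(\omega_k)\to x^0\in\Xi(\omega)$, and we have to show $x^0=f(\omega)$. The points $t^k\in Q_k$ associated with $f(\omega_k)$ converge to $t^0=t(x^0)\in Q$.

Let $t\in Q$ have support exactly $S$. Then $t-t^0$ is supported in $S$ and lies in $\ker M$. Since rank is lower semicontinuous, $\rank(M_k)_S=\rank M_S$ for large $k$, so the orthogonal projections onto $\ker(M_k)_S$ converge to the projection onto $\ker M_S$. Hence there are $h^k\in\ker M_k$, supported in $S$, with $h^k\to t-t^0$. For large $k$, the vector $t^k+h^k$ is positive on $S$ and agrees with $t^k$ elsewhere. It thus belongs to $Q_k$, and \eqref{eq:TQ} gives
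\[
\|x^0\|=\lim\|f(\omega_k)\|\le\lim\|T_k(t^k+h^k)\|=\|Tt\|.
\]
The points with support $S$ are dense in the convex set $Q$. Therefore $x^0$ has least norm in $TQ=\Xi(\omega)$.
\end{proof}

\subsubsection{Construction of the Classes}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:exact}]
Let $X$ be the set of matrices $(\|w_i-w_j\|^2)_{i,j\in[n]}$ with $w_1,\dots,w_n\in\R^d$. After an isometry, each $w_j$ lies in the span of the first $\min\{j-1,d\}$ basis vectors. Hence
\[
\dim X\le\sum_{j=1}^n\min\{j-1,d\}=L(n,d).
\]
A point of $X$ determines its configuration up to isometry. It therefore determines the list $\rho$ of the affine dimensions of all subconfigurations. Let $X^0\supset X^1\supset\cdots$ be the sets that Lemma~\ref{lem:strat} provides for $\rho$.

Given $\omega$ and a certificate $u$, mark the input with $v=\hat v$, and let $\Gamma(\omega,u)$ be the matrix of squared distances of $p_1,\dots,p_n$. This is a continuous function of $(\omega,u)$, and it takes values in $X$. For $\K=\R$ the latter is clear. For $\K=\C$, note that $\ip u{p_j}=|\hat v_j|^2$ for $j\le N$, and that $\ip uu$ is real. So if $u\ne0$, all points lie in the real hyperplane $\operatorname{Im}\ip u\cdot=0$, which has dimension $2m-1$. If $u=0$, all points vanish.

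Define
\[
h(\omega)=\max\{i:\Gamma(\omega,u)\in X^i\text{ for some certificate }u\text{ for }\omega\}.
\]
The level sets of $h$ form a partition of $D_P$ into at most $L(n,d)+1$ definable classes. By Lemma~\ref{lem:search}, it suffices to show that $f$ is continuous on each of them.

Let $\omega_k\to\omega$ with $h(\omega_k)=h(\omega)=i$. It is enough to find a subsequence along which $f(\omega_k)\to f(\omega)$. Choose certificates with $\Gamma(\omega_k,u_k)\in X^i$. By Lemma~\ref{lem:closed}, a subsequence of $(u_k)$ converges to a certificate $u$ for $\omega$. We have $\Gamma(\omega,u)\in X^i$ because $X^i$ is closed in $X$, and $\Gamma(\omega,u)\notin X^{i+1}$ because $h(\omega)=i$. Hence $\rho(\Gamma(\omega_k,u_k))=\rho(\Gamma(\omega,u))$ for large $k$. This says that $\rank(M_k)_S=\rank M_S$ for every $S$, and Lemma~\ref{lem:cont} applies.
\end{proof}

\subsubsection{Adversary Lemma}

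All our lower bounds on advice come from the following criterion.

\begin{Lemma}\label{lem:adv}
Let $D\subset D_P$, and let $\cF_0,\dots,\cF_L\subset D$ be sets of computable inputs with $\cF_0\ne\emptyset$. Suppose that for all $l<L$ and $\omega\in\cF_l$ there is a rational $\delta>0$ with the following property: for every $z\in\K^N$, there are points $\omega'\in\cF_{l+1}$ arbitrarily close to $\omega$ with $\dist(z,\Xi(\omega'))>\delta$. Then $\adv(\Xi,D)\ge L+1$. If one value of $\delta$ works throughout, then $\adv_\delta(\Xi,D)\ge L+1$.
\end{Lemma}

\begin{proof}
Consider a family of machines as in Definition~\ref{def:adv}. We construct $\omega_l\in\cF_l$ and an open neighborhood $U_l$ of $\omega_l$ in $D$ on which $l$ of the machines are nowhere correct. Start with any $\omega_0\in\cF_0$ and any $U_0$.

Some machine is correct at $\omega_l$, and it is not one of these $l$ machines. For $l=L$ this proves the claim. For $l<L$, apply Lemma~\ref{lem:use} to that machine, with the $\delta$ belonging to $\omega_l$, to obtain $z$ and an open set $U$. The set
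\[
U_{l+1}=\{\omega\in U_l\cap U:\dist(z,\Xi(\omega))>\delta\}
\]
is open in $D$ by Lemma~\ref{lem:closed}, and by hypothesis it contains some $\omega_{l+1}\in\cF_{l+1}$. The machine is not $\delta$-correct at any computable point of $U_{l+1}$. The argument for $\adv_\delta$ is identical.
\end{proof}

\subsubsection{Construction of the Perturbations}

Let $r=\min\{d,n-1\}$. For $C\in\Q^{r\times n}$ with rows $C_1,\dots,C_r$, put
\[
\Sigma(C)=\Big\{t\in\R^n_{\ge0}:Ct=0,\ \sum_jt_j=1\Big\}.
\]
A \emph{position} consists of such a matrix, an index $i\in[r]$, and sets $J\subset I\subset[n]$ with $|J|\ge2$, subject to two conditions.
\begin{enumerate}[(P1)]
\item The coordinate projection maps the cone $\{t\ge0:C_1t=\dots=C_{i-1}t=0\}$ bijectively onto $\R^I_{\ge0}$.
\item The row $C_i$ has entries in $(0,1)$ on $I\setminus J$ and vanishes elsewhere. All later rows vanish.
\end{enumerate}
The initial position is $C=0$, $i=1$, $I=J=[n]$. In any position, the compact sets
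\[
F_j=\{t\in\Sigma(C):t_j=0\},\qquad j\in J,
\]
are nonempty by (P1). Their intersection is empty, because a common point would vanish on $I$ and hence everywhere.

A \emph{move} at $j\in J$ gives $C_{ij}$ a rational value in $(0,1)$, which turns $\Sigma(C)$ into $F_j$. It is completed as follows.
\begin{itemize}
\item If $|J|>2$, remove $j$ from $J$. This yields a new position.
\item If $J=\{j,j'\}$ and $i<r$, also give $C_{ij'}$ a negative rational value. The equation $C_it=0$ now expresses $t_{j'}$ as a positive combination of the coordinates in $I'=I\setminus\{j'\}$. So we obtain a position with index $i+1$ and both sets equal to $I'$. By compactness, the new set $\Sigma(C)$ lies in any prescribed neighborhood of $F_j$ if $|C_{ij'}|$ is small enough.
\item If $|J|=2$ and $i=r$, the process ends.
\end{itemize}
The second case restores a tie among all but one of the indices in $I$. Row $i$ starts with $|J|=n-i+1$ and lasts for $n-i$ moves. Every run therefore has $\sum_{i\le r}(n-i)=L(n,d)$ moves, and each move can be arbitrarily small. Throughout, $\Sigma(C)$ is nonempty and the last row has entries in $[0,1)$.

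\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exact}]
We assign an input $\omega(C)$ to each matrix $C$ that occurs in a run. Write $c_j=C_{rj}$. Pad $(C_{1j},\dots,C_{r-1,j})$ with zeros to a vector $b_j\in\R^{d-1}\cong\K^{m-1}$, and put $w_j=(1-c_j,b_j)\in\K^m$. For $t\ge0$,
\begin{equation}\label{eq:sigma}
t\in\Sigma(C)\iff c_jt_j=0\text{ for all }j\ \text{ and }\ \sum_jt_jw_j=e_1.
\end{equation}

For (bp), fix a rational $\beta>0$ and let $a_j=\beta w_j$ and $y=(\beta+\varepsilon)e_1$. Since $\Sigma(C)\ne\emptyset$, we have $y\in\ran A$, so the input lies in $D_\bp$. The vector $u=e_1/\beta$ is dual feasible, with $\hat v_j=1-c_j$. For this $u$, conditions \eqref{eq:kkt} say that $x\ge0$ and that $x$ satisfies the right side of \eqref{eq:sigma}. They have a solution, so $u$ is a certificate and $\Xi(\omega(C))=\Sigma(C)$.

For (la), define an invertible linear map on $\K\times\K^{m-1}$ by
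\[
\Lambda(s,w)=\Big(\frac s{1-c_n},\ w-\frac{s\,b_n}{1-c_n}\Big),\qquad\text{so that }\Lambda w_n=e_1.
\]
Let $a_j=\lambda\Lambda w_j$ for $j\le N$, and let $y=\Lambda e_1$. The vector $u=(1-c_n)e_1$ is dual feasible, with $\hat v_j=1-c_j$. For this $u$, conditions \eqref{eq:kkt} say that $x=(t_1,\dots,t_N)/\lambda$ and $y-Ax=t_ne_1$ for some $t\ge0$ with all $c_jt_j=0$. Applying $\Lambda^{-1}$ and \eqref{eq:sigma}, we find that $u$ is a certificate and
\[
\Xi(\omega(C))=\{(t_1,\dots,t_N)/\lambda:t\in\Sigma(C)\}.
\]

In both cases, $\omega(C)$ is rational and depends continuously on $C$. Moreover, $\Xi(\omega(C))=\pi\Sigma(C)$ for a fixed linear map $\pi$ that is injective on the standard simplex. In a given position, the compact sets $\pi F_j$ thus have no common point. Hence there is a rational $\delta>0$ with
\[
\max_{j\in J}\dist(z,\pi F_j)>2\delta\qquad\text{for all }z\in\K^N.
\]
Given $z$, move at a maximizing $j$. This can be done by an arbitrarily small change, and so that the new solution set lies within distance $\delta$ of $\pi F_j$. Lemma~\ref{lem:adv} therefore applies with $L=L(n,d)$, where $\cF_l$ consists of the inputs reached after $l$ moves.
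\end{proof}

\subsection{Proof of the Count at Fixed Accuracy}

Here the advice is a rounded value of the energy $\|f(\omega)\|^2$.

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
Let $k=\lceil\delta^{-2}\rceil$. The first machine returns $0$. It is $\delta$-correct if $\|f(\omega)\|^2\le1/k$. For $2\le i\le k$, put
\[
K_i(\omega)=\{x\in\Xi(\omega):\|x\|^2\le i/k\}.
\]
The $i$-th machine searches for $l$ and a rational $z$ such that $\|x-z\|\le\delta$ for all $\omega'\in D_P$ with $\|\omega'-\omega^{(l)}\|\le2^{-l}$ and all $x\in K_i(\omega')$. Each test is decidable.

Suppose that $(i-1)/k<\|f(\omega)\|^2\le i/k$. Then $f(\omega)\in K_i(\omega)$, so any output is within $\delta$ of $f(\omega)$. Since $f(\omega)$ is the projection of $0$ onto the convex set $\Xi(\omega)$,
\[
\|x-f(\omega)\|^2\le\|x\|^2-\|f(\omega)\|^2\le i/k-\|f(\omega)\|^2<\delta^2\qquad\text{for }x\in K_i(\omega).
\]
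Thus $K_i(\omega)$ lies in an open ball of radius $\delta$ with rational center. By Lemma~\ref{lem:closed}, this ball also contains $K_i(\omega')$ for all $\omega'$ near $\omega$. The search terminates, and the upper bound follows.

For the lower bound we may assume $k\ge2$. As $(k-1)\delta^2<1$, there are rationals $0<s_0<\dots<s_{k-1}=1$ with $s_{l+1}-s_l>\delta^2$. Choose an integer $\mu\ge1$ such that all $n_l=\mu^2/s_l$ are integers, and put $N_0=n_0$.

Let $C$ vanish outside its last row, and let that row have entries in $[0,1)$ and vanish exactly on a nonempty set $J\subset[N]$. The computation of $\Xi(\omega(C))$ above applies to such $C$. After dividing $A$ by $\mu$ for (bp), or multiplying $y$ by $\lambda\mu$ for (la), the solution set is
\[
\Delta_J=\Big\{x\ge0:\supp x\subset J,\ \sum_jx_j=\mu\Big\}.
\]
Let $\cF_l$ consist of the rational inputs of this form with $|J|=n_l$. They lie in $D_P^1$, because $\|f\|^2=\mu^2/n_l\le1$. An arbitrarily small perturbation replaces $J$ by any nonempty subset.

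Given $z$, let $J'\subset J$ consist of $n_{l+1}$ indices with the smallest values of $\re z_j$, and put $g=\mathbf 1_{J'}/n_{l+1}-\mathbf 1_J/n_l$. Then $\re\ip gz\le0$ and $\|g\|^2=1/n_{l+1}-1/n_l$, while $\ip gx=\mu\|g\|^2$ for all $x\in\Delta_{J'}$. Consequently,
\[
\dist(z,\Delta_{J'})\ge\mu\|g\|=\sqrt{s_{l+1}-s_l}>\delta.
\]
Lemma~\ref{lem:adv} with $L=k-1$ completes the proof.
\end{proof}

\subsection{Proof of the Results on Training}

From now on $\K=\R$ and $P=\bp$. Suppose that $(A_k,y_k)\to(A,y)$ in $\cA\times\R^m$. By Lemma~\ref{lem:closed}, we can pass to a subsequence along which certificates $u_k$ converge to a certificate $u$, and along which $\sigma=\operatorname{sign}(A_k^Tu_k)\in\{\pm1\}^N$ is constant. Here $\operatorname{sign}0=1$. Then $v=\sigma$ is an allowed marking both for the sequence and for its limit, and the columns of $M$ are $(\sigma_ja_j,1)$. We call this the \emph{sign marking}.

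\subsubsection{Training with Advice}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Let $X$ be the Grassmannian of $(N-m)$-dimensional subspaces $W\subset\R^N$, realized as a set of orthogonal projections. It has dimension $m(N-m)$. Let $\rho(W)$ list the numbers
\[
\dim\{h\in W:\supp h\subset S,\ \ip\sigma h=0\},\qquad S\subset[N],\ \sigma\in\{\pm1\}^N.
\]
Apply Lemma~\ref{lem:strat}, and put $\cA_i=\{A\in\cA:\ker A\in X^i\setminus X^{i+1}\}$. The map $A\mapsto\ker A$ is continuous on $\cA$, so $\rho(\ker A)$ is locally constant on $\cA_i$. Under the sign marking, the listed numbers are the dimensions of $\ker M_S$. Lemma~\ref{lem:cont} shows that $f$ is continuous on $\cA_i\times\R^m$.

The $i$-th machine searches for $l$ and a network $\Phi$ such that
\begin{equation}\label{eq:test}
\|\Phi(y)-f(A',y)\|\le\delta\qquad\text{whenever }\|y\|\le1
\end{equation}
holds for all $A'\in\cA_i$ within $2^{-l}$ of $A^{(l)}$. Each test is decidable, and for $A\in\cA_i$ any output is $\delta$-accurate. Some network is within $\delta/2$ of $f(A,\cdot)$ on the unit ball. By joint continuity and compactness, it passes the test for large $l$. This proves the upper bound.

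For the lower bound, we modify the moves so that all matrices are surjective. Take $r=m$, reserve distinct indices $j_1,\dots,j_{m-1}$, and start from the matrix whose only nonzero entries are $C_{l,j_l}=1$ for $l<m$. Initially, $I=J$ is the set of the other $N-m+1$ indices. In (P1), add the equations $t_{j_l}=0$ for $i\le l<m$ to the cone. In (P2), allow the fixed entries $C_{l,j_l}$. The sets $F_j$ keep their properties.

The rows before row $i$ vanish at $j_i$. Dropping the equation $t_{j_i}=0$ therefore gives a cone that projects bijectively onto $\R_{\ge0}^{I\cup\{j_i\}}$. After the last move in a row $i<m$, the equation $C_it=0$ expresses $t_{j'}$ as a positive combination of the coordinates in $I'=(I\setminus\{j'\})\cup\{j_i\}$. We continue with this $I'$, which has the same size as $I$. So each of the $m$ rows lasts for $N-m$ moves.

Take $\beta=1-\varepsilon$, so that $y=e_1$. The initial matrix $A$ has rank $m$, and we admit only moves small enough to preserve this. By Lemma~\ref{lem:adv}, $m(N-m)+1$ machines are needed on $\cA\times\{e_1\}$. A training machine yields a machine for these inputs by evaluating its network at $e_1$.
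\end{proof}

\subsubsection{A Sufficient Training Set}

A nonzero entry of a label can be recognized at finite precision, and by \eqref{eq:kkt} it implies an exact equation for the certificate. In this way labels can prove that columns are tied.

\begin{proof}[Proof of Theorem~\ref{thm:samples}(a)]
The learner searches for $l$ and $\Phi$ such that \eqref{eq:test} holds for every pair $(A',\tau')$ within $2^{-l}$ of the $l$-th approximation of its input, where $A'\in\cA$ and $\tau'$ is a training set for $A'$. The tests are decidable, and the learner is sound.

Fix a computable $A\in\cA$. The polytope $Z=\{u:\|A^Tu\|_\infty\le1\}$ has at most $2^m\binom Nm$ vertices, and each of them is computable. For a vertex $w$, put
\[
J_w=\{j:|\ip{a_j}w|=1\},\qquad x^w=\theta\sum_{j\in J_w}\ip{a_j}w\,e_j,\qquad y^w=Ax^w+\varepsilon\frac w{\|w\|},
\]
where the rational $\theta>0$ is so small that $\|y^w\|<1$. By \eqref{eq:kkt}, the samples $(y^w,x^w)$ form a training set $\tau$ for $A$.

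We claim that $f(A_k,y_k)\to f(A,y)$ whenever $(A_k,\tau_k,y_k)\to(A,\tau,y)$ and $\tau_k$ is a training set for $A_k\in\cA$. The claim includes the continuity of $f(A,\cdot)$. It implies that the search terminates, as in the preceding proof.

For each vertex $w$, let $w_k$ be a certificate for the corresponding sample of $\tau_k$. For large $k$, the label of that sample has the same signs as $x^w$ on $J_w$. By \eqref{eq:kkt},
\begin{equation}\label{eq:ties}
(A_k)_{J_w}^Tw_k=A_{J_w}^Tw.
\end{equation}
Since $A_{J_w}$ has rank $m$, it follows that $w_k\to w$.

Pass to a subsequence with the sign marking $\sigma$ for $(A_k,y_k)$. Let $S$ be as in Lemma~\ref{lem:cont}. By \eqref{eq:TQ}, it is the union of the supports of the minimizers for $(A,y)$. These minimizers are the solutions of the linear program $\min\{\|x\|_1:Ax=Af(A,y)\}$. Every solvable linear program has a strictly complementary pair of optimal solutions \cite{GT}. Applied after splitting $x$ into positive and negative parts, this gives $u^\circ\in Z$ with
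\[
A_S^Tu^\circ=\sigma_S,\qquad|\ip{a_j}{u^\circ}|<1\quad\text{for }j\notin S.
\]
Hence the face $\{u\in Z:A_S^Tu=\sigma_S\}$ has dimension $m-\rank A_S$. Choose $m-\rank A_S+1$ affinely independent vertices $w$ of this face. Each satisfies $S\subset J_w$. For large $k$, the corresponding $w_k$ are affinely independent, and by \eqref{eq:ties} they solve $(A_k)_S^Tu=\sigma_S$.

Solvability of this system means that the row of ones in $(M_k)_S$ is a combination of the other rows. The same holds for $M_S$. The number of affinely independent solutions now gives
\[
\rank(M_k)_S=\rank(A_k)_S\le\rank A_S=\rank M_S.
\]
Lemma~\ref{lem:cont} proves the claim.
\end{proof}

\subsubsection{Construction of a Hard Sampling Operator}

We build a matrix with $b^q$ ties, indexed by the words $s\in[b]^q$. Each tie can be broken while all others persist, and a sample can confirm at most one of them. The pairs of columns below follow the Lawrence construction for polytopes \cite{Poly}. We first take $m=4q$ and $N=q(5b+2)$.

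Let $E=[q]\times[b]\times\{1,2\}$, and for a word $s$ let $E_s=\{(i,s_i,k):i\in[q],\,k=1,2\}$. For $\alpha\in\R^{E_s}$, write $\phi_i=\alpha_{(i,s_i,1)}$ and $\psi_i=\alpha_{(i,s_i,2)}-\phi_i$. Given parameters $z\in\R^{[q]\times[b]}$, let $G_s(z)\alpha\in\R^{2q}$ have the components
\[
\phi_{i+1}-\phi_i\ \ (i<q),\qquad\psi_1-\phi_1,\qquad\psi_{i+1}-z_{i,s_i}\psi_i\ \ (i<q),\qquad z_{q,s_q}\psi_q.
\]
The column of $G_s(z)$ with index $\xi=(i,s_i,k)$ depends only on $\xi$ and $z$. We denote it by $g_\xi(z)$. The following properties can be read off from the definition.
\begin{enumerate}[(G1)]
\item The kernel of $G_s(z)$ is one-dimensional if $\prod_iz_{i,s_i}=0$, and trivial otherwise.
\item The kernel of $G_s(0)$ is spanned by a vector whose entries are all positive.
\item $\|g_\xi(0)\|_1\le3$ for all $\xi\in E$.
\end{enumerate}

Next, choose $3b$ distinct rational points on the open upper half of the circle of radius $1/2$ about the origin. In angular order, name them
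\[
c_{1,1},\ c_{1,2},\ c_{1,0},\ \ c_{2,1},\ c_{2,2},\ c_{2,0},\ \ \dots,\ \ c_{b,1},\ c_{b,2},\ c_{b,0}.
\]
Together with their negatives, they are the vertices of a convex polygon. Its only edges that avoid all points $\pm c_{\ell,0}$ are $\pm[c_{\ell,1},c_{\ell,2}]$, $\ell\in[b]$. Let $c_{(i,\ell,k)}\in(\R^2)^q$ be the copy of $c_{\ell,k}$ in the $i$-th plane.

The columns of $A(z)$ lie in $\R^{2q}\times\R^{2q}$ and come in \emph{groups}, each with its own weight $\gamma$:
\begin{itemize}
\item a pair $\gamma_\xi(c_\xi,\pm g_\xi(z))$ for each $\xi\in E$;
\item a single column $\gamma_\xi(c_\xi,0)$ for each $\xi\in[q]\times[b]\times\{0\}$;
\item a single column $\gamma_l(0,4e_l)$ for each $l\in[2q]$.
\end{itemize}
For positive weights this matrix has rank $4q$.

Let $\bar A$ be the matrix with $z=0$ and all weights equal to $1$. A \emph{circuit} of $\bar A$ is a nonzero kernel vector of minimal support. Up to scaling there are finitely many circuits, and those supported in a set $J$ span $\ker\bar A_J$. Each circuit $h$ and each $\sigma\in\{\pm1\}^N$ define a linear form in the reciprocal weights,
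\begin{equation}\label{eq:form}
\sum_{\text{groups }H}\gamma_H^{-1}\sum_{j\in H}h_j\sigma_j.
\end{equation}
We choose rational weights in $(0.9,1)$ such that none of these forms vanishes unless all its coefficients do. We take them so close to $1$ that, in each plane, the points $\pm\gamma_\xi c_\xi$ are still the vertices of a convex polygon in the same order. Put $A=A(0)$.

\begin{Lemma}\label{lem:active}
Let $\|A^Tu\|_\infty\le1$, let $J=\{j:|\ip{a_j}u|=1\}$, and put $\sigma_j=\ip{a_j}u$ for $j\in J$. Let $E(u)$ be the set of $\xi\in E$ for which both columns belong to $J$. Then $\sigma$ is constant on each of these pairs. If $E(u)=E_s$ for a word $s$, then $\dim\ker A_J=1$. Otherwise $A_J$ is injective.
\end{Lemma}

\begin{proof}
Write $u=(u',u'')$. The columns of the third kind give $\|u''\|_\infty\le1/3.6$, so $\gamma_\xi|\ip{u''}{g_\xi(0)}|<1$ by (G3). For $\xi\in E(u)$, both numbers $\gamma_\xi(\ip{u'}{c_\xi}\pm\ip{u''}{g_\xi(0)})$ have modulus $1$. They differ by less than $2$, so they are equal, and $|\ip{u'}{\gamma_\xi c_\xi}|=1$.

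All polygon vertices satisfy $|\ip{u'}{\gamma_\xi c_\xi}|\le1$. For the pairs this follows by averaging. In each plane, the suitably signed vertices indexed by $E(u)$ thus lie on one supporting line. If there are two of them, they span an edge and hence have the same letter $\ell$. Therefore $E(u)\subset E_s$ for some word $s$.

Let $h$ be a circuit of $\bar A$ supported in $J$. Then \eqref{eq:form} equals $\ip u{\bar Ah}=0$, so $\sum_{j\in H}h_j\sigma_j=0$ for each group $H$. Hence $h$ is supported on the pairs in $E(u)$, and its entries on each pair are opposite, say $\pm\alpha_\xi$. A vector of this shape lies in $\ker\bar A$ if and only if $\sum\alpha_\xi g_\xi(0)=0$. So $\ker A_J$ is isomorphic to the space of vectors in $\ker G_s(0)$ that are supported in $E(u)$. The assertion follows from (G2).
\end{proof}

For larger $m$ and $N$, replace $A(z)$ by its direct sum with the identity matrix of size $m-4q$, and append zero columns. The hypothesis $N\ge m+5qb$ leaves room for this. The identity columns take part in no linear dependence, and the zero columns never belong to $J$. Lemma~\ref{lem:active} thus remains valid.

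\begin{proof}[Proof of Theorem~\ref{thm:samples}(b)]
Let $\tau$ be a computable training set for $A$ with fewer than $b^q$ samples, and suppose that a sound learner succeeds on it at accuracy $1/2$. By Lemma~\ref{lem:use}, there is a single network $\Phi$ that is $1/2$-accurate for $A'$ whenever $(A',\tau')$ is a computable pair near $(A,\tau)$ and $\tau'$ is a training set for $A'$.

By \eqref{eq:kkt}, a sample $(y,x)$ with $x\ne0$ has exactly one certificate $u$, namely the positive multiple of $y-Ax$ with $\|A^Tu\|_\infty=1$. It is computable. Choose a word $s^*$ such that $E(u)\ne E_{s^*}$ for all these certificates. For rational $\eta>0$, let $A_\eta=A(z)$, where $z_{i,\ell}=\eta$ if $\ell=s_i^*$ and $z_{i,\ell}=0$ otherwise.

\textbf{Part 1: The samples survive the perturbation.}
A sample with $x=0$ is valid for every matrix. Consider a sample with $x\ne0$, and let $u,J,\sigma$ be as in Lemma~\ref{lem:active}. We show that, for small $\eta$, the matrix $(A_\eta)_J$ has the same rank as $A_J$ and the system $(A_\eta)_J^Tu_\eta=\sigma_J$ is solvable.

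This is clear if $A_J$ is injective. Otherwise $E(u)=E_s$ with $s\ne s^*$, and (G1) gives a nonzero $\alpha\in\ker G_s(z)$. The vector with entries $\pm\alpha_\xi/\gamma_\xi$ on the pairs in $E_s$ lies in $\ker(A_\eta)_J$. For small $\eta$ it spans this kernel, because $\dim\ker A_J=1$. It is orthogonal to $\sigma_J$, since $\sigma$ is constant on these pairs. This proves both assertions.

The pseudoinverse is continuous on matrices of constant rank. Hence the computable solutions
\[
u_\eta=u+\big((A_\eta)_J^T\big)^\dagger\big(\sigma_J-(A_\eta)_J^Tu\big)
\]
converge to $u$ as $\eta\to0$. The constraints outside $J$ remain strict, so $u_\eta$ is dual feasible for small $\eta$. By \eqref{eq:kkt}, the same label $x$ is a minimizer for $A_\eta$ and the measurement $A_\eta x+\varepsilon u_\eta/\|u_\eta\|$, which tends to $y$. We obtain computable training sets $\tau_\eta$ for $A_\eta$ with $\tau_\eta\to\tau$. Thus $\Phi$ is $1/2$-accurate for $A_\eta$ when $\eta$ is small.

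\textbf{Part 2: The network cannot follow the perturbation.}
By (G2), there is a positive vector $\alpha\in\ker G_{s^*}(0)$ with $\sum_\xi(\alpha_\xi/\gamma_\xi)^2=1$. For each choice of sign, let $x^\pm$ have the entry $\alpha_\xi/\gamma_\xi$ at the column $\gamma_\xi(c_\xi,\pm g_\xi)$, $\xi\in E_{s^*}$, and zeros elsewhere. These unit vectors have disjoint supports, and
\[
Ax^+=Ax^-=\Big(\sum_\xi\alpha_\xi c_\xi,\ 0\Big).
\]
The last vector has norm at most $1/\sqrt2$, since $\|\alpha\|\le1$ and each plane contains two of the $c_\xi$.

Let $u^*=(u',0)$, where in the $i$-th plane $u'$ takes the value $1$ on the edge between the weighted points with indices $(i,s_i^*,1)$ and $(i,s_i^*,2)$. This vector is dual feasible for every $A_\eta$, and its active set $J^*$ consists exactly of the pairs in $E_{s^*}$. By \eqref{eq:kkt}, $x^\pm$ is a minimizer for $A_\eta$ and
\[
y_\eta^\pm=A_\eta x^\pm+\varepsilon u^*/\|u^*\|,
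\]
and every minimizer is supported in $J^*$ and has the image $A_\eta x^\pm$.

The vectors $c_\xi$, $\xi\in E_{s^*}$, are linearly independent, so a kernel vector of $(A_\eta)_{J^*}$ has opposite entries on each pair. Since $G_{s^*}(z)$ is injective by (G1), that vector is zero. Hence $\Xi(A_\eta,y_\eta^\pm)=\{x^\pm\}$.

As $\eta\to0$, both $y_\eta^+$ and $y_\eta^-$ tend to one point $y^*$ with $\|y^*\|\le1/\sqrt2+\varepsilon<1$. Part~1 and the continuity of $\Phi$ give $\|\Phi(y^*)-x^\pm\|\le1/2$ for both signs. This contradicts $\|x^+-x^-\|=\sqrt2$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Scope of the Results}

The algorithms in our upper bounds rely on a decision procedure for the real field, and we make no claim about their running time. The advice itself cannot be computed from the input, since one machine would then suffice. For basis pursuit we have excluded the inputs with $\dist(y,\ran A)=\varepsilon$, which an arbitrarily small perturbation makes infeasible. Theorems~\ref{thm:train} and~\ref{thm:samples} use that there are finitely many sign patterns, and they are proved only for real basis pursuit.

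\subsection{Summary and Outlook}

We have determined the least advice that makes basis pursuit and the square-root lasso solvable on a Turing machine. It is governed by the dimension of a space of point configurations, and each degree of freedom of that space can be used to defeat one algorithm. Labelled samples can replace the advice in certified training for real basis pursuit, at an exponential cost.

Two quantitative questions remain. For fixed $m$ and $N$, the number $\adv_\delta$ is bounded by the value in Theorem~\ref{thm:exact}. We do not know whether it reaches that value as $\delta\to0$, because our adversary works at scales that depend on the machines it faces. It would also be interesting to find the optimal constant in the exponent of the sample bound.

\end{document}
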